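\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{\hfill$\diamond$\end{trivlist}}
\newcommand{\phead}[1]{\medskip\noindent\textbf{#1}\quad}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\ray}{\mathcal R}
\newcommand{\transp}{\mathsf T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
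\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The Four Rates of Divergence of Unbounded Mixed-Integer Cubic Optimization Problems: Thin Rays and Thin Parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia proved that a cubic polynomial that is unbounded below on the integer points of a rational polyhedron is unbounded below along a thin ray.
We strengthen this theorem to an asymptotic formula.
The minimum over the feasible points of norm at most $R$ equals $-(c+o(1))R^\rho$, where $c>0$ and, whatever the dimension, $\rho$ is one of the four numbers $1$, $3/2$, $2$, $3$.
Thin rays attain this rate, with the exact constant if $\rho\in\{2,3\}$ and with any smaller constant if $\rho=1$.
If $\rho=3/2$, the objective decreases at most linearly near every ray, and the exact rate is attained along a \emph{thin parabola}.
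The result allows real coefficients and continuous variables, and only the recession cone of the polyhedron has to be rational.
In degree four, infinitely many exponents occur.
For pure integer problems over pointed polyhedra with a full-dimensional recession cone, the formula holds for all unbounded cubics if and only if this cone is rational.
Over an irrational cone, even the thin ray characterization can fail.
\end{abstract}

\noindent\emph{Key words:} integer cubic optimization; mixed-integer optimization; unbounded problems; rate of divergence; thin rays

\smallskip
\noindent\emph{Mathematics Subject Classification:} Primary: 90C10; secondary: 90C11, 90C26

\section{Introduction}
\label{sec intro}

Unboundedness of an optimization problem is usually explained by exhibiting a simple curve along which the objective diverges.
For integer problems of degree at most three, a ray is enough, provided that feasible points arbitrarily close to it are taken into account.
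Such a ray, however, need not say how fast the objective can decrease, or where the best feasible points of a given size are to be found.
In this paper we answer these quantitative questions for cubic objectives.

Let $\cP\subseteq\R^n$ be a polyhedron with recession cone $\cC$, let $p\in\{0,\dots,n\}$, and let $f\colon\R^n\to\R$ be a polynomial with real coefficients.
We consider the problem
\begin{equation}
\label{eq problem}
\inf\{f(x):x\in\cS\},\qquad \cS:=\cP\cap(\Z^p\times\R^{n-p}).
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm and $\B_\epsilon:=\{x:\norm x\le\epsilon\}$.
For $d\ne0$, the set $\ray(y,d):=\{y+\lambda d:\lambda\ge0\}$ is a \emph{ray}.
For linearly independent $d,u$, the set $\Pi(y,d,u):=\{y+su+s^2d:s\ge0\}$ is a \emph{parabola}.
We call these curves \emph{feasible} if they are contained in $\cP$ and $y\in\cS$.

With rational data, rays certify the unboundedness of linear and quadratic problems~\cite{Mey74,DDM17}; see also~\cite{AH26}.
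They do so for continuous cubic problems as well, by a theorem of Bienstock, Del Pia, and Hildebrand~\cite{BDH23} that builds on~\cite{ABS82,Kla19}.
For integer cubic problems, Del Pia showed that rays do not suffice, and that \emph{thin rays}, that is, arbitrarily small neighborhoods of rays, do.

\begin{theorem}[Del Pia, theorem~2 in~\cite{DP26}]
\label{th known}
Assume that $p=n$, that $\cP$ is rational, and that $\deg f\le3$.
If problem~\eqref{eq problem} is unbounded, then $\cP$ contains a ray $\Gamma$ such that $f$ is unbounded below on $\cS\cap(\Gamma+\B_\epsilon)$ for all $\epsilon>0$.
\end{theorem}

Ari, Del Pia, and Hildebrand~\cite{ADH26} have since used this characterization to decide unboundedness in polynomial time, when $p=n$ is fixed and the data are rational.

To measure the speed of divergence, we define, for $X\subseteq\R^n$ and $R>0$,
\[
\varphi(X,R):=\inf\{f(x):x\in X,\ \norm x\le R\}.
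\]
In the continuous case $p=0$, the function $\varphi(\cS,\cdot)$ is semialgebraic.
If it tends to $-\infty$, it is therefore asymptotic to $-cR^\rho$ for some $c>0$ and some rational $\rho>0$; see Pham~\cite{Pha19} for a study of such exponents.
This argument does not tell which exponents occur, and it is not available in the presence of integer variables.
In degree four there is no finite list of exponents.

\begin{proposition}
\label{prop quartic}
For every $n\ge2$ there is a quartic polynomial with integer coefficients for which $\varphi(\Z^n,R)=-(1+o(1))R^{1/2^{n-1}}$ as $R\to\infty$.
\end{proposition}

Fractional exponents appear in degree three too.
Let $\cS=\Z^2_{\ge0}$ and $f(x)=x_2^3-x_1x_2$.
On $\cS\cap\B_R$ we have $f(x)\ge x_2^3-Rx_2\ge-2(R/3)^{3/2}$, and the points $(3s^2,s)$ show that this bound is asymptotically tight.
On any fixed neighborhood of a ray, however, $f$ decreases at most linearly on $\cS$.
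So the certificate of Theorem~\ref{th known} can miss the true order of magnitude, and we are led to ask:
\begin{quote}
\itshape At which rates can a mixed-integer cubic problem diverge, and along which curves are these rates attained?
\end{quote}

One might expect more and more exponents as the dimension grows.
Our main result shows that the planar example above already displays the only new phenomenon.

We say that $\cP$ is \emph{admissible} if $\cC$ is generated by finitely many vectors of $\Z^p\times\R^{n-p}$.
This holds whenever $\cC$ is rational, so in particular for $\{x:Ax\le b\}$ with $A$ rational and $b$ real.
If $p=0$, it holds for every polyhedron.
We say that a curve $\Gamma$ \emph{certifies the rate} $cR^\rho$, where $c>0$, if
\[
\limsup_{R\to\infty}\ \frac{\varphi\bigl(\cS\cap(\Gamma+\B_\epsilon),R\bigr)}{R^\rho}\le-c\qquad\text{for every }\epsilon>0.
\]

\begin{theorem}
\label{th main}
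Let $\cP$ be an admissible polyhedron, and let $f$ be a real polynomial of degree at most three that is unbounded below on $\cS$.
Then there are $\rho\in\{1,\frac32,2,3\}$ and $c>0$ such that
\begin{equation}
\label{eq law}
\varphi(\cS,R)=-(c+o(1))\,R^\rho\qquad\text{as }R\to\infty.
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\rho\in\{2,3\}$, some feasible ray certifies the rate $cR^\rho$.
\item If $\rho=\frac32$, some feasible parabola certifies the rate $cR^{3/2}$.
For every $c'>0$, some feasible ray certifies the rate $c'R$.
On the other hand, $\varphi(\cS\cap(\Gamma+\B_\epsilon),R)\ge-O(R)$ for every ray $\Gamma\subseteq\R^n$ and every $\epsilon>0$.
\item If $\rho=1$, then for every $c'\in(0,c)$, some feasible ray certifies the rate $c'R$.
\end{enumerate}
\end{theorem}

Each of the three cases provides a thin ray on which $f$ is unbounded below.
Hence Theorem~\ref{th main} contains Theorem~\ref{th known}, and extends it to mixed-integer problems over admissible polyhedra.
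We are not aware of an earlier proof that only four exponents occur, even for $p=0$.
Table~\ref{tab} shows that all four occur in the plane.

\begin{table}[htbp]
\centering
\caption{The four rates of divergence in degree at most three.}
\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
$\rho$ & Certificate & Constant certified & Example on $\Z^2_{\ge0}$\\
\midrule
$3$ & thin ray & $c$ & $-x_1^3$\\
$2$ & thin ray & $c$ & $-x_1^2$\\
$3/2$ & thin parabola & $c$ & $x_2^3-x_1x_2$\\
$1$ & thin ray & every $c'<c$ & $-x_1$\\
\bottomrule
\end{tabular}
\end{table}

The loss in the constant in case (c) cannot be avoided.

\begin{proposition}
\label{prop slope}
There is a cubic problem~\eqref{eq problem} with $p=n=3$ and $\cP$ rational for which $\rho=c=1$, and no ray certifies the rate $R$.
\end{proposition}

The proof of Theorem~\ref{th main} identifies $\rho$ by explicit sign conditions.
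It follows that integrality does not affect superlinear divergence, beyond the passage to the convex hull, and that the unboundedness test of~\cite{ADH26} can be refined to return the exponent.

\begin{corollary}
\label{cor}
\begin{enumerate}[label=(\roman*),noitemsep]
\item In Theorem~\ref{th main}, if $\rho>1$, then $\varphi(\conv\cS,R)/\varphi(\cS,R)\to1$.
\item Fix $p=n$. Given a rational polyhedron and a rational polynomial of degree at most three, one can decide in polynomial time whether problem~\eqref{eq problem} is unbounded and, if it is, compute $\rho$.
\end{enumerate}
\end{corollary}

Here is the idea of the proof of Theorem~\ref{th main}.
We write a sequence of almost optimal points, up to a bounded term, as $t_1d_1+\dots+t_md_m$, with fixed $d_i\in\cC$ and with $t_1\gg\dots\gg t_m$.
This decomposition is a form of Del Pia's iterated projection.
In~\cite{DP26} the projection serves to contradict the assumption that no decreasing ray exists.
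We use it instead to estimate $f$, by expanding $f$ in the monomials of $t_1,\dots,t_m$.
The key fact is that a cubic form that is nonnegative on $\cC$ has no cancellation in this expansion.
A negative quadratic monomial is then either absorbed by a cubic monomial, at a cost that is at most linear in $R$, or it produces a parabola with exponent $3/2$.
The proof does not use Theorem~\ref{th known}.

We finally discuss admissibility, which is the only arithmetic hypothesis left in Theorem~\ref{th main}.
For a large class of polyhedra it is necessary as well as sufficient.

\begin{proposition}
\label{prop converse}
Let $p=n$, and let $\cP$ be a pointed polyhedron whose recession cone is full-dimensional and not rational.
Then there is a cubic polynomial for which $\varphi(\cS,R)/R$ has a finite negative lower limit, but no limit.
In particular, the problem is unbounded and \eqref{eq law} fails for all $\rho$ and all $c>0$.
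\end{proposition}

Without admissibility, even the qualitative statement of Theorem~\ref{th known} is false.

\begin{proposition}
\label{prop irrational}
There are a translate $\cP\subseteq\R^3$ of a simplicial cone and a cubic polynomial that is unbounded below on $\cP\cap\Z^3$, but bounded below on $\cP\cap\Z^3\cap(\Gamma+\B_\epsilon)$ for every ray $\Gamma$ and every $\epsilon>0$.
\end{proposition}

After fixing notation in Section~\ref{sec notation}, we deduce Theorem~\ref{th main} and Corollary~\ref{cor} in Section~\ref{sec thin} from two propositions, one of which is proved there.
Section~\ref{sec examples} is devoted to Propositions~\ref{prop quartic}--\ref{prop irrational}.
Section~\ref{sec scales} establishes the absence of cancellation, and Section~\ref{sec core} uses it to prove the remaining proposition.

\section{Notation}
\label{sec notation}

In Sections~\ref{sec notation}, \ref{sec thin}, \ref{sec scales}, and~\ref{sec core}, $\cP$ and $f$ satisfy the hypotheses of Theorem~\ref{th main}.
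We write the Taylor expansion of $f$ at $y$ as
\begin{equation}
\label{eq taylor}
f(y+z)=T[z,z,z]+M_y[z,z]+V_y[z]+f(y).
\end{equation}
Here $T$ is a symmetric trilinear form that does not depend on $y$, $M_y$ is a symmetric bilinear form, and $V_y$ is a linear form.
For all $y,w,d,u\in\R^n$,
\begin{equation}
\label{eq shift}
\begin{aligned}
M_{y+w}[d,u]&=M_y[d,u]+3T[w,d,u],\\
V_{y+w}[d]&=V_y[d]+2M_y[w,d]+3T[w,w,d].
\end{aligned}
\end{equation}
In particular, $M_y$ is affine in $y$.

We fix generators $g_1,\dots,g_N\in\Z^p\times\R^{n-p}$ of $\cC$.
Note that $\cS+g_r\subseteq\cS$ for every $r$.
The following decomposition is standard and goes back to Meyer~\cite{Mey74}.

\begin{lemma}
\label{lem meyer}
There is a finite union of polytopes $\cS_0\subseteq\cS$ such that $\cS=\cS_0+\{\sum_r\nu_rg_r:\nu\in\Z^N_{\ge0}\}$.
In particular, $\conv\cS\subseteq\conv Y+\cC$ for a finite set $Y\subseteq\cS$.
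\end{lemma}

\begin{proof}
Write $\cP=\cP_0+\cC$ with $\cP_0$ a polytope, and let $\cS_0$ be the intersection of $\Z^p\times\R^{n-p}$ with the polytope $\cP_0+\sum_r[0,1]g_r$.
If $x\in\cS$ and $x\in\cP_0+\sum_r\lambda_rg_r$ with $\lambda\ge0$, then $x-\sum_r\lfloor\lambda_r\rfloor g_r\in\cS_0$.
The reverse inclusion is clear.
For $Y$, take all vertices of the polytopes forming $\cS_0$.
\end{proof}

\section{From rays and parabolas to thin rays and thin parabolas}
\label{sec thin}

Let $y\in\cS$ and $d,u\in\cC$, with $\norm d=1$.
We define \emph{witnesses} of four \emph{orders}; each has a \emph{value} $\kappa$, which is required to be negative.
\begin{itemize}
\item \emph{Order $3$:} a ray $\ray(y,d)$ with $\kappa:=T[d,d,d]<0$.
\item \emph{Order $2$:} a ray $\ray(y,d)$ with $T[d,d,d]=0$ and $\kappa:=M_y[d,d]<0$.
\item \emph{Order $3/2$:} a parabola $\Pi(y,d,u)$ with
\begin{equation}
\label{eq par}
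T[d,d,d]=T[d,d,u]=T[d,u,u]=M_y[d,d]=0
\end{equation}
and $\kappa:=T[u,u,u]+2M_y[d,u]<0$. These conditions force $d,u$ to be linearly independent.
\item \emph{Order $1$:} a ray $\ray(y,d)$ with $T[d,d,d]=M_y[d,d]=0$ and $\kappa:=V_y[d]<0$.
\end{itemize}
Witnesses are feasible curves.
There is no witness of order $3$ if and only if
\begin{equation}
\label{eq H3}
T[z,z,z]\ge0\qquad\text{for all }z\in\cC,
\end{equation}
and there is none of order $2$ if and only if
\begin{equation}
\label{eq H2}
M_y[z,z]\ge0\qquad\text{for all }y\in\cS\text{ and all }z\in\cC\text{ with }T[z,z,z]=0.
\end{equation}

Theorem~\ref{th main} rests on a lower bound and a matching upper bound for $\varphi$.

\begin{proposition}
\label{prop lower}
A witness exists. Let $\rho$ be the largest order of a witness.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\rho>1$, some witness of order $\rho$ has value at most $\liminf_{R\to\infty}\varphi(\conv\cS,R)/R^\rho$.
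\item If $\rho=1$, then $\liminf_{R\to\infty}\varphi(\cS,R)/R$ is finite, and it is at least the infimum of the values of the witnesses.
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{prop upper}
Let $\Gamma$ be a witness of order $\rho$ and value $\kappa$. If $\rho<3$, assume \eqref{eq H3}.
Then $\Gamma$ certifies the rate $\abs\kappa R^\rho$.
If $\rho=3/2$, there are also witnesses of order $1$ with arbitrarily negative values.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th main}]
Let $\rho$ be the largest order of a witness.
Suppose that $\rho>1$, and let $\Gamma$, of value $\kappa$, be the witness in Proposition~\ref{prop lower}(i).
By Proposition~\ref{prop upper}, $\Gamma$ certifies the rate $\abs\kappa R^\rho$. Hence
\begin{equation}
\label{eq sandwich}
(\kappa-o(1))R^\rho\le\varphi(\conv\cS,R)\le\varphi(\cS,R)\le(\kappa+o(1))R^\rho,
\end{equation}
and \eqref{eq law} holds with $c=-\kappa$.
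Suppose that $\rho=1$, and let $-c<0$ be the infimum of the values of the witnesses.
The two propositions give $-c\le\liminf\varphi(\cS,R)/R\le\limsup\varphi(\cS,R)/R\le-c$, and the lower limit is finite.
This proves \eqref{eq law} again.
The rays required in (b) and (c) come from Proposition~\ref{prop upper}.

Only the last assertion of (b) remains.
Let $\rho=3/2$, so that \eqref{eq H3} and \eqref{eq H2} hold, and let $\Gamma=\ray(y,d)$ be any ray.
We may assume that $\cS\cap(\Gamma+\B_\epsilon)$ is unbounded, and then $d\in\cC$.
For a point $x=y+w+\lambda d$ of this set, with $\norm w\le\epsilon$ and $\lambda\ge0$, we have
\[
f(x)=T[d,d,d]\lambda^3+M_{y+w}[d,d]\lambda^2+O(\lambda+1).
\]
If $T[d,d,d]>0$, this is bounded below.
If $T[d,d,d]=0$, then $M_{y+w}[d,d]=M_x[d,d]\ge0$ by \eqref{eq shift} and \eqref{eq H2}, so $f(x)\ge-O(\norm x+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
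Part (i) is contained in \eqref{eq sandwich}.
For (ii) we use three known polynomial-time procedures for rational data in fixed dimension.
The first decides whether a polynomial of degree at most three is unbounded below on $\cP\cap\Z^n$ (theorem~1.2 in~\cite{ADH26}).
The second computes an inequality description of $\conv(\cP\cap\Z^n)$ (see lemma~2.8 in~\cite{ADH26}).
The third decides whether a system of polynomial equations and weak or strict inequalities of bounded degree has a real solution~\cite{BPR06}.

If the problem is unbounded, we test in turn for witnesses of orders $3$, $2$, and $3/2$, and stop at the first success; if all tests fail, then $\rho=1$.
Each test is a polynomial system in at most $3n$ real variables, once the condition $y\in\cS$ is relaxed to $y\in\conv\cS$.
To see that the relaxation is harmless, write $y$ as a convex combination, with positive weights, of points $y_i\in\cS$.
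The value is affine in $y$, so it is negative at some $y_i$.
In the third test \eqref{eq H2} holds, so $M_y[d,d]=0$ forces $M_{y_i}[d,d]=0$ for every $i$.
\end{proof}

The rest of this section proves Proposition~\ref{prop upper}, which is a quantitative counterpart of proposition~5 in~\cite{DP26}.
We need feasible points near the curve at every scale.
They are supplied by the classical fact that a linear flow on a torus returns near its starting point with bounded gaps.

\begin{lemma}
\label{lem return}
Let $\delta\in\R^k$ and $\eta>0$.
There is $L>0$ such that every closed interval of length $L$ contains a number $\lambda$ for which $\lambda\delta$ is within $\eta$ of $\Z^k$ in the maximum norm.
\end{lemma}

\begin{proof}
Since $\R^k/\Z^k$ is compact, there are $\lambda_1,\dots,\lambda_q\in\R$ such that each $\mu\delta$, $\mu\in\R$, is within $\eta$ of some $\lambda_i\delta$ modulo $\Z^k$.
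Let $L:=1+2\max_i\abs{\lambda_i}$.
If $\mu$ is the midpoint of the interval, then $\lambda:=\mu-\lambda_i$ has the required property.
\end{proof}

The next lemma controls the cost of moving from the curve to a nearby feasible point.
Arguments of this kind are used in the study of local minima of cubics~\cite{AZ22} and of zero sets of nonnegative cubic forms (lemma~3.2 in~\cite{ADH26}).

\begin{lemma}
\label{lem flat}
Assume \eqref{eq H3}.
Let $\cD\subseteq\cC$ be a convex cone, let $d\in\cD$, and let $e$ be in the relative interior of $\cD$.
If $T[d,d,d]=T[d,d,e]=T[d,e,e]=0$, then $T[d,d,w]=T[d,e,w]=0$ for all $w\in\spn\cD$.
\end{lemma}

\begin{proof}
For $w\in\cD$ and $\tau>0$, condition \eqref{eq H3} at $d+\tau w$ reads
\[
3\tau T[d,d,w]+3\tau^2T[d,w,w]+\tau^3T[w,w,w]\ge0.
\]
Letting $\tau\to0$, we see that the linear form $T[d,d,\cdot]$ is nonnegative on $\cD$.
It vanishes at $e$, hence on $\spn\cD$.
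The same inequality now gives $T[d,w,w]\ge0$ on $\cD$.
So $e$ is a local minimizer of $w\mapsto T[d,w,w]$ on $\spn\cD$, and the derivative $2T[d,e,\cdot]$ vanishes on this subspace.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop upper}]
Set $u:=0$ if $\Gamma$ is a ray, so that in all cases $\Gamma=\{y+su+s^2d:s\ge0\}$.
Write $d=\sum_{r\in J}\delta_rg_r$ and $u=\sum_{r\in J}\omega_rg_r$, where $\delta,\omega\ge0$ and $\delta_r+\omega_r>0$ for every $r\in J$.
Then $d+u$ lies in the relative interior of $\cD:=\cone\{g_r:r\in J\}$.

Fix $\epsilon>0$, and choose $\eta\in(0,1/3)$ with $3\eta\sum_{r\in J}\norm{g_r}\le\epsilon$.
Let $L$ satisfy Lemma~\ref{lem return} for both $\delta$ and $\omega$.
For large $R$, let $s_0:=R^{1/2}-R^{1/4}$.
Choose $s_1\in[s_0,s_0+L]$ such that $s_1\omega$ is within $\eta$ of $\Z^J$.
Then choose $s>0$ such that $s^2\in[s_1^2,s_1^2+L]$ and $s^2\delta$ is within $\eta$ of $\Z^J$.
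We have $0\le s-s_1\le L/(2s_0)\to0$.
So, for large $R$, the nonnegative vector $s\omega+s^2\delta$ is within $3\eta<1$ of some $\nu\in\Z^J$, which must itself be nonnegative.
Therefore
\[
x:=y+\sum_{r\in J}\nu_rg_r\in\cS,\qquad x=y+w+su+s^2d,\qquad w\in\spn\cD,\quad\norm w\le\epsilon.
\]
Moreover $s^2/R\to1$, and $\norm x=s^2+O(s)=R-2R^{3/4}+O(R^{1/2})\le R$ for large $R$.
Hence $\varphi(\cS\cap(\Gamma+\B_\epsilon),R)\le f(x)$.

If $\rho=3$, then $f(x)=\kappa s^6+O(s^4)$, and we are done.
Otherwise Lemma~\ref{lem flat}, with $e=d+u$, gives $T[d,d,w]=T[d,u,w]=0$.
By \eqref{eq shift}, $M_{y+w}[d,d]=M_y[d,d]$ and $M_{y+w}[d,u]=M_y[d,u]$.
Expanding $f$ at $y+w$, we obtain
\[
f(x)=M_y[d,d]\,s^4+\bigl(T[u,u,u]+2M_y[d,u]\bigr)s^3+\bigl(M_{y+w}[u,u]+V_{y+w}[d]\bigr)s^2+O(s).
\]
For $\rho\in\{2,3/2\}$ this is $(\kappa+o(1))R^\rho$.
For $\rho=1$ it shows that
\[
\limsup_{R\to\infty}\varphi(\cS\cap(\Gamma+\B_\epsilon),R)/R\le\max\{V_{y+w}[d]:\norm w\le\epsilon\}.
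\]
As $\epsilon$ decreases to $0$, the left-hand side does not decrease and the right-hand side tends to $\kappa$.
So the left-hand side is at most $\kappa$ for every $\epsilon>0$.

Finally, let $\rho=3/2$.
Since $T[u,u,u]\ge0$, we have $M_y[d,u]<0$.
By \eqref{eq shift} and \eqref{eq par}, the points $x\in\cS$ constructed above satisfy $M_x[d,d]=0$ and $V_x[d]=2sM_y[d,u]+O(1)$.
For large $R$, the rays $\ray(x,d)$ are thus witnesses of order $1$, with values tending to $-\infty$.
\end{proof}

\section{Proofs of Propositions~\ref{prop quartic}, \ref{prop slope}, \ref{prop converse}, and~\ref{prop irrational}}
\label{sec examples}

We use twice the following remark.
If points $x\in\ray(y,d)+\B_\epsilon$ tend to infinity, then $x/\norm x\to d/\norm d$.

\subsection{Proof of Proposition~\ref{prop quartic}}

We iterate the planar quartic used in~\cite{BDH23,DP26}.

\begin{proof}
Let $f(x):=\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2-x_1$ and $k:=2^{n-1}$.
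The integer points $(t,t^2,t^4,\dots,t^k)$ have value $-t$, so $\varphi(\Z^n,R)\le-(1-o(1))R^{1/k}$.
Conversely, if $f(x)<0$, then $x_1>0$ and $\abs{x_{i+1}-x_i^2}<\sqrt{x_1}$ for all $i$.
By induction on $i$, such points satisfy $x_n=(1+o(1))x_1^k$, uniformly as $x_1\to\infty$.
If also $\norm x\le R$, then $f(x)\ge-x_1\ge-(1+o(1))R^{1/k}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop slope}}

\begin{proof}
Let $\cP:=\{x\in\R^3:x_1\ge0\}$, $s(x):=x_3-\sqrt2\,x_2-\frac12$, and $f(x):=x_1(s(x)^2-1)+x_2^2$.
On $\Z^3$, the function $\abs s$ never vanishes but takes arbitrarily small values.
Since $f(x)\ge-x_1$ on $\cP$, and $s$ does not depend on $x_1$, we get $\rho=c=1$.

If $x\in\cS$ and $f(x)<0$, then $x_2^2<x_1$ and $\abs{s(x)}<1$.
Suppose that $\Gamma+\B_\epsilon$ contains infinitely many such points, where $\Gamma$ is a ray.
Then $\Gamma$ has direction $(1,0,0)$, so $(x_2,x_3)$ takes finitely many values on $\cS\cap(\Gamma+\B_\epsilon)$.
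Hence $f(x)\ge-(1-\eta)x_1$ on this set for some $\eta\in(0,1)$, and $\Gamma$ does not certify the rate $R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop converse}}

We build a cubic that is negative only at very good approximations of an irrational boundary ray, inside a rational plane.
These points are too sparse for $\varphi(\cS,R)/R$ to converge.

\begin{proof}
The cone $\cC$ has a facet $\cF$ whose inner normal $a$ is not a multiple of a rational vector; in particular $n\ge2$.
Take an integer vector $g$ in the interior of $\cC$, and scale $a$ so that $a^\transp g=1$.
The vectors $h$ for which $h-(a^\transp h)g$ is in the relative interior of $\cF$ form a nonempty open cone.
This cone contains $n$ linearly independent integer vectors, so it contains an integer vector $h$ for which $\alpha:=-a^\transp h$ is irrational.
Let $d:=h+\alpha g$. It lies in the relative interior of $\cF$, and it is nonzero because $\cC$ is pointed.
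Thus $\cE:=\spn\{g,h\}$ is a rational plane with basis $d,g$, and $a^\transp z\ne0$ for every nonzero $z\in\cE\cap\Z^n$.

Let $x^0$ minimize $a^\transp x$ over $\cP$, and put $b:=a^\transp x^0$ and $s(x):=a^\transp x-b$.
Since $\cP$ is pointed, there is an affine function $\ell$ with $\ell(x)\ge\norm x$ on $\cP$.

Let $r/q$ be a convergent of $\alpha$, so that $\abs{\alpha-r/q}<1/q^2$.
As $r$ and $q$ are coprime, there are integers $m\in[q,2q)$ and $m'$ with $m'-mr/q-b\in[2/q,3/q]$.
The integer point $x:=mh+m'g$ then satisfies $0\le s(x)\le5/q$ and $x=md+(s(x)+b)g$.
The vector $d$ satisfies strictly all facet inequalities of $\cC$ other than that of $\cF$.
Hence $x-x^0\in\cC$, and so $x\in\cS$, when $q$ is large.
Since $\ell(x)=O(q)$, there is a constant $K$ such that $\ell(x)s(x)\le K-1$ for infinitely many $x\in\cS\cap\cE$.

Choose $K'>0$ such that $K'\dist(x,\cE)^2\ge K$ for all $x\in\Z^n\setminus\cE$, and define the cubic
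\[
f(x):=\ell(x)\bigl(\ell(x)s(x)-K+K'\dist(x,\cE)^2\bigr).
\]
We have $f\ge-K\ell$ on $\cP$, and $f(x)\le-\norm x$ for infinitely many $x\in\cS$.
So the lower limit of $\varphi(\cS,R)/R$ is finite and negative.

Suppose that $\varphi(\cS,R)/R$ converges.
For large integers $R$, let $x^R$ minimize $f$ on $\cS\cap\B_R$.
Since $\norm{x^R}\to\infty$ and $\varphi(\cS,\norm{x^R})=\varphi(\cS,R)$, we have $\norm{x^R}/R\to1$.
Since $f(x^R)<0$, we have $x^R\in\cE$ and $\ell(x^R)s(x^R)<K$, so $s(x^R)\to0$.
As $-d\notin\cC$, it follows that $x^R/R\to d/\norm d$.
Thus $\ell(x^R)/R$ has a positive limit, and the convergence of $f(x^R)/R$ implies that $R\,s(x^R)$ converges.
The differences $\Delta_R:=x^{R+1}-x^R$ therefore satisfy
\[
\norm{\Delta_R}=o(R),\qquad a^\transp\Delta_R=o(1/R).
\]
Let $R<R'$ be consecutive indices with nonzero difference.
Then $x^{R'}=x^{R+1}$, so $R'/R\to1$.
The determinant of $\Delta_R,\Delta_{R'}$ in the basis $d,g$ is thus $o(1)$.
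Both vectors belong to the lattice $\cE\cap\Z^n$, so this determinant is zero for large $R$.
Hence the points $x^R$ eventually lie on one line, with a direction $z\in\cE\cap\Z^n$.
As $a^\transp z\ne0$ and $s(x^R)\to0$, they are bounded, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop irrational}}

Here the integer points that come very close to an irrational facet drift sideways, but at a sublinear speed.

\begin{proof}
Let $\alpha$ be the continued fraction $[0;1,4,4^2,\dots]$, with convergents $p_j/q_j$.
Then $q_0=q_1=1$ and $q_{j+1}=4^jq_j+q_{j-1}$ for $j\ge1$, so every $q_j$ is odd.
The numbers $\theta_j:=q_j\alpha-p_j$ satisfy $0<(-1)^j\theta_j<1/q_{j+1}$.
Choose $\beta\in\R$ such that
\[
q_j\beta\in\Z+[1/j,2/j]\qquad\text{for all }j\ge1.
\]
Such a $\beta$ exists by nested intervals: a closed interval of length $1/(jq_j)$, multiplied by $q_{j+1}$, has length at least $2$, so it contains an integer translate of $[1/(j+1),2/(j+1)]$.
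Define
\begin{gather*}
s(x):=x_3+\alpha x_1+\beta x_2+\tfrac12,\qquad \cP:=\{x\in\R^3:x_1\ge0,\ x_2\ge0,\ s(x)\ge0\},\\
f(x):=32x_1^2s(x)+x_2^2-x_1.
\end{gather*}

We first prove unboundedness.
Let $j\ge800$ be even.
The fractional part of $q_j\beta$ lies in $[1/j,1/400]$, so there is $x_2\in\{0,\dots,j\}$ with $q_j(\beta x_2+\frac12)=m-\delta$, where $m\in\Z$ and $\delta\in[1/400,1/200]$.
Since $p_j$ and $q_j$ are coprime, there are integers $x_1\in[\delta/\theta_j,\delta/\theta_j+q_j)$ and $x_3$ with $q_jx_3+p_jx_1+m=0$.
Then $q_js(x)=x_1\theta_j-\delta$, so $0\le s(x)<\theta_j$ and $x\in\cP$.
Furthermore $x_1s(x)<\delta+q_j\theta_j<1/64$ and $x_1\ge4^j/400$.
Hence $f(x)\le j^2-x_1/2\to-\infty$ as $j\to\infty$.

Now let $X:=\{x\in\cP\cap\Z^3:f(x)<0\}$.
Each $x\in X$ satisfies $x_2^2<x_1$ and $0\le s(x)<1/(32x_1)$.
Suppose that $\Gamma+\B_\epsilon$ contains infinitely many points of $X$, where $\Gamma$ is a ray.
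Along these points $x_1\to\infty$ and $x/x_1\to(1,0,-\alpha)$.
So $\Gamma$ has direction $(1,0,-\alpha)$, and $x_2$ is bounded.
For such a point, let $j$ satisfy $q_j\le8x_1<q_{j+1}$.
Since $q_j$ is odd,
\[
q_js(x)\equiv x_1\theta_j+x_2q_j\beta+\tfrac12\pmod1.
\]
Here $\abs{x_1\theta_j}<1/8$, and $x_2q_j\beta$ is within $2x_2/j\le1/8$ of an integer once $x_1$ is large.
Thus $s(x)\ge1/(4q_j)\ge1/(32x_1)$, a contradiction.
So $f$ is negative at only finitely many points of $\cP\cap\Z^3\cap(\Gamma+\B_\epsilon)$.
\end{proof}

\section{Sequences with separated scales}
\label{sec scales}

Let $\cD$ be a polyhedral cone.
A sequence $\{z^j\}$ is \emph{scaled in $\cD$} if there are unit vectors $d_1,\dots,d_m\in\cD$, independent of $j$, and numbers $t_{i,j}>0$ such that
\[
z^j=\sum_{i=1}^mt_{i,j}\,d_i,\qquad\lim_{j\to\infty}\frac{t_{i+1,j}}{t_{i,j}}=0\quad\text{for }i<m.
\]
The vectors $d_i$ need not be linearly independent.
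From now on we write $t_i$ for $t_{i,j}$, and $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$.
Note that $t_1=(1+o(1))\norm{z^j}$.
The next lemma isolates the projection step in section~6 of~\cite{DP26}.

\begin{lemma}
\label{lem scale}
Every sequence in $\cD\setminus\{0\}$ has a subsequence that is scaled in $\cD$.
\end{lemma}

\begin{proof}
Suppose first that $\cD$ is a nonnegative orthant.
We use induction on the largest size of the support of a term.
Pass to a subsequence on which the support is constant and $z^j/\norm{z^j}$ converges, say to $d$.
Let $t_1:=\min\{z^j_r/d_r:d_r>0\}$.
Then $t_1>0$ and $t_1/\norm{z^j}\to1$.
The remainder $z^j-t_1d$ is nonnegative, has smaller support, and has norm $o(t_1)$.
If it vanishes for infinitely many $j$, we are done.
Otherwise we apply the induction hypothesis to the nonzero remainders, whose first coefficient is then $o(t_1)$.

In general, $\cD$ is the image of an orthant under a linear map.
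Lift the sequence to the orthant, extract a scaled subsequence, and apply the map.
Then delete the directions that are mapped to zero, and normalize the others.
\end{proof}

Given a scaled sequence in $\cC$ and a point $y$, we expand
\begin{equation}
\label{eq monomials}
T[z^j,z^j,z^j]=\sum_{a\le b\le h}\alpha_{abh}\,t_at_bt_h,\qquad M_y[z^j,z^j]=\sum_{a\le b}\beta^y_{ab}\,t_at_b.
\end{equation}
Here $\alpha_{abh}$ and $\beta^y_{ab}$ are $T[d_a,d_b,d_h]$ and $M_y[d_a,d_b]$, multiplied by the number of distinct orderings of the indices.

A nondecreasing tuple of indices \emph{precedes} another one of the same length if it is different from it and componentwise at most as large.
In that case, the monomial of the second tuple is $o(1)$ times the monomial of the first.
In either sum in \eqref{eq monomials}, a tuple is \emph{leading} if its coefficient is nonzero and all tuples preceding it have coefficient zero.
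Every tuple with a nonzero coefficient is leading or is preceded by a leading tuple.
Thus every nonleading term is negligible compared with some leading term.
Different leading terms could still cancel one another, but the following lemma rules this out for $T$.

\begin{lemma}
\label{lem cancel}
Assume \eqref{eq H3}.
Then every leading triple has a positive coefficient. Consequently,
\begin{equation}
\label{eq nocancel}
T[z^j,z^j,z^j]=(1+o(1))\sum_{a\le b\le h}\abs{\alpha_{abh}}\,t_at_bt_h.
\end{equation}
\end{lemma}

\begin{proof}
Let $(a,b,h)$ be leading. It suffices to show $T[d_a,d_b,d_h]\ge0$.
If $a=b=h$, this is \eqref{eq H3}.

If $a=b<h$, then $\alpha_{aaa}=0$.
The value of the cubic form at $\lambda d_a+d_h$ is $3\lambda^2T[d_a,d_a,d_h]+O(\lambda)$ as $\lambda\to+\infty$, and it is nonnegative.
So $T[d_a,d_a,d_h]\ge0$.

If $a<b$, then $\alpha_{aaa}=\alpha_{aab}=\alpha_{aah}=0$, since these triples precede $(a,b,h)$.
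For $z\in\cone\{d_b,d_h\}$, the value of the cubic form at $\lambda d_a+z$ is therefore $3\lambda T[d_a,z,z]+T[z,z,z]$.
Letting $\lambda\to+\infty$ gives $T[d_a,z,z]\ge0$.
If $b=h$, take $z=d_b$.
If $b<h$, then also $\alpha_{abb}=0$, and $z=\mu d_b+d_h$ gives $2\mu T[d_a,d_b,d_h]+T[d_a,d_h,d_h]\ge0$ for all $\mu\ge0$.
Hence $T[d_a,d_b,d_h]\ge0$.

All negative terms are thus nonleading, and \eqref{eq nocancel} follows.
\end{proof}

Lemma~\ref{lem cancel} has no analogue in degree four.
In the nonnegative form $(t_1t_3-t_2^2)^2$, the tuple $(1,2,2,3)$ is leading and has coefficient $-2$.

\section{Proof of Proposition~\ref{prop lower}}
\label{sec core}

There are three stages.
In the first, we discard the linear part of $f$ at a cost of $O(R)$, and we treat the orders $3$ and $2$.
In the second, we compare the negative quadratic monomials with the cubic ones.
This settles the order $3/2$ and shows that otherwise the divergence is at most linear.
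In the third, an error of $O(R)$ is no longer affordable, and we construct witnesses of order $1$ by perturbing almost optimal feasible points.

\begin{proof}[Proof of Proposition~\ref{prop lower}]
If there is a witness of order greater than $1$, let $\rho$ be the largest such order.
Otherwise let $\rho:=1$; in this case the existence of a witness is proved in Stage~3.
Put
\[
\kappa^*:=\liminf_{R\to\infty}\varphi(\conv\cS,R)/R^\rho\in[-\infty,0].
\]
If $\rho>1$, then $\kappa^*<0$ by Proposition~\ref{prop upper}.

\phead{Stage 1: removing the linear part.}
Choose $R_j\to\infty$ such that $\varphi_j:=\varphi(\conv\cS,R_j)$ satisfies $\varphi_j/R_j^\rho\to\kappa^*$.

\begin{claim}
\label{claim reduce}
After passing to a subsequence, there are $y\in\cS$ and a sequence $\{z^j\}$, scaled in $\cC$, such that $\norm{z^j}\le R_j+O(1)$ and, with $T_j:=T[z^j,z^j,z^j]$,
\begin{equation}
\label{eq reduce}
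\varphi_j\ge T_j+M_y[z^j,z^j]-O(R_j).
\end{equation}
\end{claim}

\begin{cpf}
Take $x^j\in\conv\cS$ with $\norm{x^j}\le R_j$ and $f(x^j)\le\varphi_j+1$.
By Lemma~\ref{lem meyer}, $x^j=y^j+z^j$ with $y^j\in\conv Y$ and $z^j\in\cC$.
Since $f(x^j)\to-\infty$, we have $z^j\ne0$ for large $j$.
By \eqref{eq taylor}, $f(x^j)=T_j+M_{y^j}[z^j,z^j]+O(R_j)$.
As $M_y$ is affine in $y$, some $y\in Y$ satisfies $M_y[z^j,z^j]\le M_{y^j}[z^j,z^j]$.
Pass to a subsequence on which this $y$ is constant, and apply Lemma~\ref{lem scale}.
\end{cpf}

In particular, $t_1\le(1+o(1))R_j$, and $t_i=o(R_j)$ for $i\ge2$.

\begin{claim}
\label{claim high}
Statement (i) holds if $\rho\in\{2,3\}$.
\end{claim}

\begin{cpf}
Pass to a subsequence such that $z^j/R_j\to z$. Then $z\in\cC$ and $\norm z\le1$.
If $\rho=3$, dividing \eqref{eq reduce} by $R_j^3$ gives $T[z,z,z]\le\kappa^*$.
If $\rho=2$, then \eqref{eq H3} and \eqref{eq reduce} give $0\le T_j\le O(R_j^2)$, so $T[z,z,z]=0$.
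Dropping $T_j$ from \eqref{eq reduce} and dividing by $R_j^2$, we also get $M_y[z,z]\le\kappa^*$.
In both cases $z\ne0$, because $\kappa^*<0$.
Since $\norm z\le1$, the ray $\ray(y,z/\norm z)$ is a witness of order $\rho$ with value at most $\kappa^*$.
\end{cpf}

\phead{Stage 2: negative quadratic monomials.}
From now on $\rho\le3/2$, so \eqref{eq H3} and \eqref{eq H2} hold.
The next claim applies to every sequence that is scaled in $\cC$ and to every $y\in\cS$.

\begin{claim}
\label{claim types}
Let $(a,b)$ be a leading pair of $M_y$ with $\beta^y_{ab}<0$. Then it is of one of two types:
\begin{enumerate}[label=(\Alph*),noitemsep]
\item one of $\alpha_{aaa}$, $\alpha_{aab}$, $\alpha_{abb}$ is nonzero;
\item $a<b$, $\alpha_{bbb}>0$, and \eqref{eq par} holds with $d=d_a$ and $u=d_b$.
\end{enumerate}
If $\rho=1$, type (B) does not occur.
\end{claim}

\begin{cpf}
Assume $\alpha_{aaa}=\alpha_{aab}=\alpha_{abb}=0$.
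By \eqref{eq H2}, $M_y[d_a,d_a]\ge0$, so $a<b$.
The pair $(a,a)$ precedes $(a,b)$, so $M_y[d_a,d_a]=0$, which gives \eqref{eq par}.
For large $\lambda$, the vector $z:=\lambda d_a+d_b\in\cC$ satisfies $M_y[z,z]<0$ and $T[z,z,z]=\alpha_{bbb}$.
By \eqref{eq H3} and \eqref{eq H2}, $\alpha_{bbb}>0$.
Finally, for a pair of type (B) and small $\sigma>0$, the parabola $\Pi(y,d_a,\sigma d_b)$ is a witness of order $3/2$, with value $\alpha_{bbb}\sigma^3+\beta^y_{ab}\sigma<0$.
\end{cpf}

We return to the sequence and the point $y$ of Claim~\ref{claim reduce}.
Let $\mathcal N$ be the set of leading pairs of $M_y$ with a negative coefficient.
We absorb each nonleading term into a leading term that precedes it, and then drop the positive leading terms. This gives
\begin{equation}
\label{eq negative}
M_y[z^j,z^j]\ge(1+o(1))\sum_{(a,b)\in\mathcal N}\beta^y_{ab}\,t_at_b.
\end{equation}
By \eqref{eq nocancel}, we have $t_at_b^2=O(T_j)$ for a pair of type (A), and $t_b^3=O(T_j)$ for a pair of type (B). Hence
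\begin{equation}
\label{eq AB}
t_at_b=O\bigl(\sqrt{R_jT_j}\bigr)\quad\text{for type (A)},\qquad
t_at_b=O\bigl(t_aT_j^{1/3}\bigr)\quad\text{for type (B)}.
\end{equation}

\begin{claim}
\label{claim parabola}
Statement (i) holds if $\rho=3/2$.
\end{claim}

\begin{cpf}
Let $U_j:=T_j+R_j^{3/2}$.
We have $2\sqrt{R_jT_j}\le R_j^{-1/4}U_j$ and $R_jT_j^{1/3}\le U_j$.
By \eqref{eq AB}, every term of the sum in \eqref{eq negative} is $O(U_j)$, and it is $o(U_j)$ unless its pair is of type (B) and has $a=1$.
There is at most one such pair, since of two pairs $(1,b)$ and $(1,b')$ one precedes the other.
If there were none, \eqref{eq reduce} would give $\varphi_j\ge(1-o(1))T_j-o(R_j^{3/2})$, contrary to $\kappa^*<0$.
So there is exactly one, say $(1,b)$, and
\[
\varphi_j\ge(1-o(1))T_j+\beta^y_{1b}t_1t_b-o(R_j^{3/2}).
\]
By \eqref{eq nocancel}, $T_j\ge(1-o(1))\alpha_{bbb}t_b^3$.
Using $t_1\le(1+o(1))R_j$ and setting $\sigma_j:=t_b/\sqrt{R_j}$, we obtain
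\[
\varphi_j/R_j^{3/2}\ge(1-o(1))\alpha_{bbb}\sigma_j^3+(1+o(1))\beta^y_{1b}\sigma_j-o(1).
\]
For $A>0>B$, the minimum of $A\sigma^3+B\sigma$ over $\sigma\ge0$ is $-2A^{-1/2}(-B/3)^{3/2}$, which is continuous in $(A,B)$.
Therefore $\kappa^*\ge\alpha_{bbb}\sigma^3+\beta^y_{1b}\sigma$, where $\sigma>0$ minimizes the right-hand side.
This right-hand side is the value of the witness $\Pi(y,d_1,\sigma d_b)$.
\end{cpf}

\begin{claim}
\label{claim linear}
If $\rho=1$, then $\kappa^*>-\infty$.
\end{claim}

\begin{cpf}
All pairs in $\mathcal N$ are of type (A).
By \eqref{eq reduce}, \eqref{eq negative}, and \eqref{eq AB}, there is a constant $K$ such that
$\varphi_j\ge T_j-2K\sqrt{R_jT_j}-O(R_j)\ge-K^2R_j-O(R_j)$.
\end{cpf}

\phead{Stage 3: the linear rate.}
It remains to treat $\rho=1$. Let
\[
\kappa^\circ:=\liminf_{R\to\infty}\varphi(\cS,R)/R.
\]
Since $\kappa^*\le\kappa^\circ\le0$, this number is finite by Claim~\ref{claim linear}.
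We discard the previous sequences, and choose $R_j\to\infty$ and $x^j\in\cS$ with
\[
\norm{x^j}\le R_j,\qquad f(x^j)\to-\infty,\qquad f(x^j)/R_j\to\kappa^\circ.
\]
Decompose $x^j$ as in Lemma~\ref{lem meyer}.
Along a subsequence, the components in $\cS_0$ lie in one polytope, and each integer coefficient is constant or tends to infinity.
Translating the polytope by the constant part, we get a polytope $\cK\subseteq\cS$ and an index set $J$ such that
\[
x^j=y^j+z^j,\qquad y^j\in\cK,\qquad z^j=\sum_{r\in J}\nu_{r,j}\,g_r,\qquad\nu_{r,j}\in\Z_{\ge0},\quad\nu_{r,j}\to\infty.
\]
Note that $\cK+z^j\subseteq\cS$, and that $\norm{z^j}\to\infty$.

By Lemma~\ref{lem scale}, we may assume that $\{z^j\}$ is scaled in $\cD:=\cone\{g_r:r\in J\}$.
We may also assume that, for some $k\ge1$, the coefficients $t_1,\dots,t_k$ tend to infinity and the others are bounded.
Put
\[
\xi^j:=\sum_{i\le k}t_id_i,\qquad w^j:=\sum_{i>k}t_id_i.
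\]
The vectors $w^j$ are bounded and lie in $\spn\cD$, so they are linear combinations of the $g_r$, $r\in J$, with bounded coefficients.
For large $j$, the vector $\xi^j=z^j-w^j$ is therefore a combination of all these generators with positive coefficients. Hence
\begin{equation}
\label{eq relint}
\xi^j\text{ lies in the relative interior of }\cD\text{ for large }j.
\end{equation}

Write $y^j=\sum_v\mu_vv$ as a convex combination of the vertices $v$ of $\cK$.
For each vertex $v$ and each $i\le k$, define
\[
Q_v:=T[\xi^j,\xi^j,\xi^j]+3T[\xi^j,\xi^j,w^j]+M_v[\xi^j,\xi^j],\qquad\gamma_i:=V_{y^j+w^j}[d_i].
\]
The numbers $\mu_v$, $Q_v$, and $\gamma_i$ depend on $j$, and the $\gamma_i$ are bounded.
Expanding $f$ at $y^j+w^j$ and using \eqref{eq shift}, we get
\begin{equation}
\label{eq split}
f(x^j)=\sum_v\mu_vQ_v+\sum_{i\le k}\gamma_it_i+O(1).
\end{equation}

\begin{claim}
\label{claim Q}
For every vertex $v$ of $\cK$, we have $Q_v=(1+o(1))\bar Q_v$, where
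\[
\bar Q_v:=\sum_{a\le b\le h,\ b\le k}\abs{\alpha_{abh}}\,t_at_bt_h+\sum_{a\le b\le k}\abs{\beta^v_{ab}}\,t_at_b.
\]
\end{claim}

\begin{cpf}
The same two sums without absolute values give $Q_v$.
So it suffices to show that each negative term of $Q_v$ is $o(\bar Q_v)$.
If a tuple occurs in these sums, so do all tuples that precede it.
Hence the nonleading terms are $o(\bar Q_v)$.
Leading triples have positive coefficients, by Lemma~\ref{lem cancel}.
Since $v\in\cS$ and $\rho=1$, a leading pair $(a,b)$ with $b\le k$ and $\beta^v_{ab}<0$ is of type (A), by Claim~\ref{claim types}.
Thus $t_at_b^2=O(\bar Q_v)$, and $t_b\to\infty$ yields $t_at_b=o(\bar Q_v)$.
\end{cpf}

In particular, $Q_v\ge\bar Q_v/2\ge0$ for large $j$.
Pass to a subsequence on which a fixed index $a\le k$ minimizes $\gamma_it_i$, and let $d:=d_a$.
Since $f(x^j)\to-\infty$, equation \eqref{eq split} shows that, for large $j$,
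\begin{equation}
\label{eq budget}
\gamma_a<0\qquad\text{and}\qquad\sum_v\mu_v\bar Q_v\le2k\abs{\gamma_a}t_a.
\end{equation}

We would like to use $\ray(x^j,d)$ as a witness, but $M_{x^j}[d,d]$ may be positive.
We correct this by moving $y^j$ inside $\cK$.
As $\gamma_a$ may tend to zero, the correction has to be small compared with $\abs{\gamma_a}$.

\begin{claim}
\label{claim correct}
We have $T[d,d_i,d_l]=0$ for all $i,l\le k$.
Moreover, there are points $\bar y^j\in\cK$ such that $\norm{\bar y^j-y^j}=o(\abs{\gamma_a})$ and $M_{\bar y^j}[d,d_i]=0$ for all $i\le k$.
\end{claim}

\begin{cpf}
If $T[d,d_i,d_l]\ne0$ with $i,l\le k$, then $t_at_it_l=O(\bar Q_v)$ for every $v$.
By \eqref{eq budget}, $t_it_l=O(\abs{\gamma_a})=O(1)$, which is false.

Call a vertex $v$ \emph{good} if $M_v[d,d_i]=0$ for all $i\le k$.
If $v$ is not good, then $t_at_i=O(\bar Q_v)$ for some $i\le k$.
By \eqref{eq budget}, $\mu_v=O(\abs{\gamma_a}/t_i)=o(\abs{\gamma_a})$.
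The total weight of such vertices tends to zero, so a good vertex exists.
Let $\bar y^j$ be obtained from $y^j$ by transferring this weight to a good vertex.
Then $\bar y^j$ is a convex combination of good vertices, and it has the required properties because $M_y$ is affine in $y$.
\end{cpf}

\begin{claim}
\label{claim witness}
Let $\bar x^j:=\bar y^j+z^j$.
For large $j$, the ray $\ray(\bar x^j,d)$ is a witness of order $1$ with value $(1+o(1))\gamma_a$.
\end{claim}

\begin{cpf}
We have $\bar x^j\in\cK+z^j\subseteq\cS$.
By Claim~\ref{claim correct}, $T[d,d,d]=T[d,d,\xi^j]=T[d,\xi^j,\xi^j]=0$.
By \eqref{eq relint} and Lemma~\ref{lem flat}, the forms $T[d,d,\cdot]$ and $T[d,\xi^j,\cdot]$ vanish on $\spn\cD$.
Together with \eqref{eq shift} and Claim~\ref{claim correct}, this gives
\begin{align*}
M_{\bar x^j}[d,d]&=M_{\bar y^j}[d,d]+3T[z^j,d,d]=0,\\
V_{\bar x^j}[d]&=V_{\bar y^j+w^j}[d]+2M_{\bar y^j}[\xi^j,d]+6T[w^j,\xi^j,d]+3T[\xi^j,\xi^j,d]=V_{\bar y^j+w^j}[d].
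\end{align*}
The function $y\mapsto V_y[d]$ is Lipschitz on bounded sets.
So the last expression equals $\gamma_a+o(\abs{\gamma_a})$, which is negative for large $j$.
\end{cpf}

Witnesses therefore exist.
If $\kappa^\circ=0$, the inequality in (ii) holds because their values are negative.
Suppose that $\kappa^\circ<0$.
For $2\le i\le k$ we have $\gamma_it_i=o(R_j)$.
Hence \eqref{eq split} and $Q_v\ge0$ give
\[
\gamma_1t_1\le f(x^j)+o(R_j)=(\kappa^\circ+o(1))R_j.
\]
This forces $a=1$. Since $t_1\le(1+o(1))R_j$, it also gives $\gamma_1\le\kappa^\circ+o(1)$.
By Claim~\ref{claim witness}, the infimum of the values of the witnesses is at most $\kappa^\circ$.
This proves (ii).
\end{proof}

\end{document}
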